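# Forecasting the Growth of Dynamic ε-Nets in Continuous Semantic Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic cache for a Large Language Model (LLM) can discretize its query space on the fly, opening a new center whenever a query is farther than $\epsilon$ from all existing centers. Each new center forces the cache to be recomputed, and the available bounds on their number are exponential in the dimension. We ask how well the first $n$ queries predict the number of centers after $T$ queries. For exact matching, this is the classical unseen species problem. Semantic matching has no species, because similarity is not transitive and the centers depend on the arrival order. We prove that the problem nevertheless has the same minimax exponent. Uniformly over all metric spaces and arrival distributions, the optimal error per round decays in $n$ with exponent $\min\{1/2,\,n/T\}$. For forecasters that see only the past growth curve, the optimal exponent is $\frac1\pi\arcsin(n/T)$. Consistent forecasting is therefore possible exactly when $T=o(n\ln n)$, and at high accuracy the query log lets one forecast $\pi$ times as far as any curve fit.

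## CCS Concepts

• **Theory of computation → Sample complexity and generalization bounds**; **Caching and paging algorithms**.

## 1 Introduction

Semantic caching lowers the cost of LLM serving by answering a query with the stored response to a similar one. Atalar et al. [1] formulate this problem over a continuous embedding space. Their online algorithm maintains a *dynamic $\epsilon$-net*: an arriving query becomes a center if no existing center is within distance $\epsilon$. Every new center triggers a cache switch, and the number of centers enters both the arrival term and the switching term of their regret bound.

An operator therefore needs to know *how many centers the net will have* at the horizon $T$. The covering bound in [1] is exponential in the embedding dimension, which is 384 in their experiments. They also fit the power law $3.92\,n^{0.576}$ to the growth observed on a real workload. This suggests a **research question**: how far ahead can such growth be predicted, and is fitting the curve the right way to predict it?

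Classical estimators count the query types seen once, twice, and so on. These counts have no evident meaning here. A query can be close to two queries that are far from each other, and one insertion can change later insertions arbitrarily far away. We show that these effects do not change the minimax exponent. To our knowledge, **these are the first dimension-free guarantees for forecasting the size of a dynamic $\epsilon$-net, and their exponents are optimal.**

### 1.1 Related Work

**Semantic Caching.** Liu et al. [14] study a known finite query set. The continuous model [1] and its multi-turn extension [2] control the number of centers by packing bounds or by assumption. The net construction is the leader algorithm of clustering [11]. It is also known as random greedy independent set and as random sequential adsorption.

**Predicting Unseen Species.** For exact matching, Good and Toulmin [10] gave an estimator for $T\le2n$. Efron and Thisted [9] introduced smoothing and linear programming to go further. Orlitsky, Suresh and Wu [17] proved that the largest feasible horizon has order $n\ln n$. The closest result to ours is due to Polyanskiy and Wu [18], who found the minimax rate $n^{-\min\{1/2,n/T\}}$, up to logarithms, for fixed $T/n$. All of these results concern a partition into species. Beyond partitions, Maurer [15] studies the probability that one further point is far from the entire sample. Klusowski and Wu [12] estimate the number of components of a sampled graph, with guarantees for chordal graphs.

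**Random Greedy Processes.** Limit theorems for sequential adsorption are known in fixed Euclidean dimension [19]. The recursion behind Theorem 3.1 is the familiar hierarchy of adsorption rate equations, which underlies series expansions and coverage bounds [6, 8]. We claim no novelty for that recursion. We also adapt three algorithmic ideas: stability of the greedy independent set [7], sparsity after a random prefix [4], and propagation of influence along monotone paths [16].

**Analytic Extrapolation.** Brown and Grabovsky [5] found the arcsine exponent for deterministic extrapolation of completely monotone functions. Our curve-only rate is its statistical counterpart. The summation weights in Algorithm 1 go back to Babenko [3].

### 1.2 Our Contributions

**(1) Structure of Net Growth** (Sections 3–4): In every metric space, the expected growth curve has the same mixture form as a species accumulation curve. Every finite graph has a nonnegative *fingerprint* that generalizes the numbers of species seen once, twice, and so on.

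**(2) Algorithm Design:** `GT-Net` (Section 4) forecasts from the fingerprint of a query log. `Fit-Net` (Section 5) forecasts from the growth curve by solving one linear program.

**(3) Theoretical Guarantees:** The algorithms attain the exponents $\min\{1/2,n/T\}$ and $\frac1\pi\arcsin(n/T)$, up to a factor arbitrarily close to one. This extends the exponent of [18] from exact matching to all metric spaces, uniformly in $T$.

**(4) Optimality** (Section 6): We prove matching lower bounds and determine the leading constant of the forecast horizon in both models.

All proofs are in the appendix.

## 2 System Model

### 2.1 Dynamic ε-Net

**Queries and Centers.** Let $(\mathcal X,d)$ be a separable metric space and let $\epsilon\ge0$. Queries $x_1,x_2,\dots$ are drawn independently from a Borel probability measure $\mu$. As in Algorithm 3 of [1], the net starts from $\mathcal S_0=\emptyset$, and $x_t$ is inserted if $d(x_t,\mathcal S_{t-1})>\epsilon$. We write $m_t=|\mathcal S_t|$ and let $\mathcal F_t$ be the history of the first $t$ queries. Exact matching is the case $\epsilon=0$.

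**Uncovered Set.** Let $B(x)$ be the closed $\epsilon$-ball around $x$, and let $U_t=\{x:d(x,\mathcal S_t)>\epsilon\}$. Then

$$U_{t+1}=\begin{cases}U_t\setminus B(x_{t+1})&\text{if }x_{t+1}\in U_t,\\ U_t&\text{otherwise.}\end{cases}$$

This chain can be started from any Borel set $U_0=U$. We then write $\mathbb E_U$ and let $m_t$ count its insertions. The default is $U=\mathcal X$.

### 2.2 Growth Forecasting

After $n$ rounds, a possibly randomized forecaster outputs an estimate $\hat m$ of $m_T$, where $T\ge n$. We consider two information models:

- **Full log:** the forecaster sees $x_1,\dots,x_n$.
- **Curve only:** the forecaster sees $m_1,\dots,m_n$.

For $\bullet\in\{\mathrm{full},\mathrm{curve}\}$, the minimax error is

$$\mathrm{Err}_\bullet(n,T)=\sup_{\mathcal X,d,\epsilon}\ \inf_{\hat m}\ \sup_\mu\ \frac1T\,\mathbb E|\hat m-m_T|.$$

This is the error in the number of forced switches per round. We define

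$$\gamma_{\mathrm{full}}=\min\Big\{\frac12,\frac nT\Big\},\qquad \gamma_{\mathrm{curve}}=\frac1\pi\arcsin\frac nT .$$

No constant below depends on $\mathcal X,d,\epsilon,\mu,n$ or $T$.

## 3 Net Growth with Known Parameters

We first describe the growth of the net for a given $\mu$. Call a tuple $(z_1,\dots,z_j)$ *linked* if each entry after the first is within $\epsilon$ of an earlier entry. For a finite measure $\rho$ on $\mathcal X$, set

$$g_j(t)=\mathbb E_U\big[(\rho\otimes\mu^{j-1})\{\text{linked tuples in }U_t^j\}\big].$$

Unless stated otherwise, $\rho=\mu$.

**Theorem 3.1 (Mixture Representation).** *There is a nonnegative measure $\nu$ on $[0,1]$, of mass $\rho(U)$, such that*

$$g_j(t)=\int\theta^{j-1}(1-\theta)^t\,\nu(d\theta)\qquad(j\ge1,\ t\ge0).$$

*For $\rho=\mu$, denoting this measure by $\nu_U$, we have $\mathbb E_Um_t=\int\frac{1-(1-\theta)^t}{\theta}\,\nu_U(d\theta)$.*

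Integrands are extended to $\theta=0$ by continuity. For exact matching with probabilities $p_i$, the measure is $\sum_ip_i\delta_{p_i}$.

We use two consequences. First, the expected number of insertions after a $\mathrm{Poisson}(s)$ number of queries is $M_U(s)$, where

$$M_U(z)=\int\frac{1-e^{-z\theta}}{\theta}\,\nu_U(d\theta),\qquad |M_U(z)|\le|z|\ \text{ for }\operatorname{Re}z\ge0. \tag{1}$$

Second, uncovered linked tuples are rare:

$$g_{j+1}(t)\le\max_{\theta\ge0}\theta^je^{-t\theta}\le(j/t)^j\qquad(j,t\ge1). \tag{2}$$

Unlike a species count, $m_T$ need not concentrate. Suppose the similarity graph is a huge complete bipartite graph whose sides have masses $1/3$ and $2/3$. Then the first query decides whether $m_T$ is near $T/3$ or $2T/3$. Conditioning on an initial segment of the stream removes this problem.

**Lemma 3.2 (Concentration After a Burn-In).** *For integers $\kappa\ge2$ and $1\le a\le t$,*

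$$\big\|m_t-m_a-M_{U_a}(t-a)\big\|_{L^\kappa}\le C_\kappa\,t/\sqrt a .$$

It thus suffices to estimate the function $M_{U_a}$ at the point $T-a$.

## 4 Forecasting from a Query Log with Unknown Parameters

Let $G$ be a finite graph. Give its vertices independent uniform labels in $[0,1]$ and scan them in increasing order, inserting each vertex that has no inserted neighbor. Let $F_u^G(q)$ be the probability that $u$ is inserted and has label at most $q$. Then $R_G(q)=\sum_uF_u^G(q)$ is the expected net size when each vertex is kept with probability $q$.

**Lemma 4.1 (Graph Fingerprint).** *There are $\phi_{u,j}\ge0$ with $\sum_jj\phi_{u,j}=1$ such that $F_u^G(q)=\sum_{j=1}^{|G|}\phi_{u,j}(1-(1-q)^j)$. Hence, with $\Phi_j=\sum_u\phi_{u,j}$,*

$$R_G(q)=\sum_j\Phi_j\big(1-(1-q)^j\big),\qquad\Phi_j\ge0,\qquad\sum_jj\Phi_j=|G|.$$

*In particular, $|F_u^G|\le2$ on the complex disc $\mathbb D=\{q:|1-q|<1\}$.*

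For a disjoint union of cliques, $\Phi_j$ counts the cliques of size $j$, and $R_G(q)$ with $q>1$ is the Good–Toulmin estimator. For the three-vertex path, $(\Phi_1,\Phi_2,\Phi_3)=(1,0,2/3)$.

Algorithm 1 builds the similarity graph of the queries left uncovered by a burn-in (Lines 1–3). It expands a normalized version of $R_G$ in a variable that maps the right half-plane to the unit disc (Line 4). It then sums a damped truncation of this series (Lines 5–6).

---

**Algorithm 1** `GT-Net`: Good–Toulmin Forecasting for Dynamic Nets

**Input:** $x_1,\dots,x_n$, radius $\epsilon$, horizon $T$, slack $\sigma\in(0,1/10)$.

1. Set $a=\lceil\sigma n\rceil$, $b=(1-2\sigma)n$ and $\lambda=(T-a)/b$. Run the net on $x_1,\dots,x_a$.
2. Draw $J\sim\mathrm{Poisson}(b)$. If $a+J>n$, return $m_n$.
3. Let $G$ have vertices $\{t\in(a,a+J]:x_t\in U_a\}$, with distinct $s,t$ adjacent if $d(x_s,x_t)\le\epsilon$.
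4. With $q(w)=\sigma\frac{1+w}{1-w}$, expand $\dfrac{R_G(q(w))}{b\,(q(w)+\lambda)}=\sum_{k\ge0}\hat h_kw^k$.
5. Set $w_*=\frac{\lambda-\sigma}{\lambda+\sigma}$ and $K=\Big\lceil\frac{(1/2-\sigma)\ln n}{-\ln(1-\sigma)}\Big\rceil$.
6. **Return** $m_a+2(T-a)\sum_{k<K}\big(1-w_*^{2(K-k)}\big)\hat h_kw_*^k$, clipped to $[0,T]$.

---

**Theorem 4.2 (Forecast Error of `GT-Net`).** *For all $T\ge n\ge n_\sigma$,*

$$\frac1T\,\mathbb E|\hat m-m_T|\le C_\sigma\Big(\underbrace{n^{-1/2+\sigma}}_{\text{Sampling}}+\underbrace{n^{-(1-5\sigma)n/T}}_{\text{Extrapolation}}\Big).$$

For fixed $\sigma$, the same guarantee is attainable in randomized polynomial time (Remark A.4).

**Comparison to the Discrete Case.** Under exact matching, deleting one query changes one clique, so $R_G$ moves by $O(1)$ throughout $\mathbb D$. In a general graph, the deletion can affect every vertex. Coupling controls this effect for $q\in[0,1]$, but the optimal exponent needs control at complex $q$, where $R_G$ has no probabilistic meaning. The next lemma provides this control and is our main technical step.

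**Lemma 4.3 (Concentration at Complex Sampling Rates).** *Let $G$ be defined by Line 3 using the infinite query stream, whatever the value of $J$. For each compact $\mathcal K\subset\mathbb D$,*

$$\sup_{q\in\mathcal K}\mathbb E\big|R_G(q)-M_{U_a}(bq)\big|^2\le n^{1+o(1)},$$

*where the $o(1)$ term depends only on $n$, $\sigma$ and $\mathcal K$.*

The bound in Lemma 4.1 lets us pass from real to complex $q$ one vertex at a time. This raises each influence probability to a small positive power. Inequality (2) shows that $G$ has so few induced paths that the weakened bounds still sum to $n^{o(1)}$.

## 5 Forecasting from the Growth Curve

### 5.1 Algorithm Design of `Fit-Net`

When only $m_1,\dots,m_n$ are recorded, Theorem 3.1 identifies a family of curves to fit that is valid for every workload.

---

**Algorithm 2** `Fit-Net`: Fitting a Mixture to the Growth Curve

**Input:** $m_1,\dots,m_n$, horizon $T$, slack $\sigma\in(0,1/10)$.

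1. Set $a=\lceil\sigma n\rceil$ and $b=n-a$.
2. Consider the functions $\int\frac{1-e^{-z\theta}}\theta\,\nu(d\theta)$ with $\nu\ge0$ of mass at most one on $\{0,1/n^2,\dots,1\}$. Among them, find $\hat M$ minimizing $\max_{t\in\{0,\dots,b\}}|m_{a+t}-m_a-\hat M(t)|$.
3. **Return** $m_a+\hat M(T-a)$.

---

### 5.2 Theoretical Results for `Fit-Net`

**Theorem 5.1 (Forecast Error of `Fit-Net`).** *For all $T\ge n\ge n_\sigma$,*

$$\frac1T\,\mathbb E|\hat m-m_T|\le C_\sigma\Big(\underbrace{n^{-1/2}}_{\text{Sampling}}+\underbrace{n^{-\frac{1-2\sigma}{\pi}\arcsin((1-2\sigma)n/T)}}_{\text{Extrapolation}}\Big).$$

**Comparison to the Full Log.** At $T=2n$, the exponent of `GT-Net` tends to $1/2$ as $\sigma\to0$, whereas that of `Fit-Net` tends to $1/6$. The next section shows that no other curve fit can close this gap in the worst case.

## 6 Lower Bounds and the Forecast Horizon

**Theorem 6.1 (Minimax Error).** *For every $\eta\in(0,1)$ there are $c_\eta,C_\eta,n_\eta>0$ such that, in both information models,*

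$$c_\eta\,n^{-(1+\eta)\gamma_\bullet}\le\mathrm{Err}_\bullet(n,T)\le C_\eta\,n^{-(1-\eta)\gamma_\bullet}\qquad(n\ge n_\eta).$$

*The upper bound holds for all $T\ge n$. The lower bound holds for all $T\ge(1+\eta)n$, already for exact matching.*

For fixed $T/n$, the full-log lower exponent is that of [18]. We give a proof that covers both models and is uniform in $T$, as the following corollary requires.

**Corollary 6.2 (Forecast Horizon).** *In both models, $\mathrm{Err}_\bullet(n,T)\to0$ as $n\to\infty$ if and only if $T=o(n\ln n)$. As $n\to\infty$ and then $\delta\to0$, the largest horizon with error at most $\delta$ is*

$$(1+o(1))\frac{n\ln n}{\ln(1/\delta)}\quad\text{(full log)},\qquad(1+o(1))\frac{n\ln n}{\pi\ln(1/\delta)}\quad\text{(curve only)}.$$

## 7 Conclusion

The number of switches forced by a dynamic $\epsilon$-net can be forecast with the same minimax exponent as the number of distinct queries. No assumption on dimension, density or clustering is needed. Attaining that exponent requires more information than the growth curve contains. Our results are theoretical, and we have not optimized constants or running times. It remains open whether the $n^{o(1)}$ factor in Lemma 4.3 can be replaced by a constant.

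## A Appendix

### A.1 Proofs for the Structure of Net Growth

**Proof of Theorem 3.1.** A linked tuple $(z_1,\dots,z_j)\in U_t^j$ fails to lie in $U_{t+1}^j$ exactly when $x_{t+1}$ is in $U_t$ and within $\epsilon$ of some $z_i$. Equivalently, $(z_1,\dots,z_j,x_{t+1})$ is a linked tuple in $U_t^{j+1}$. Integrating gives

$$g_j(t)-g_j(t+1)=g_{j+1}(t)\ge0 .$$

Thus $g_1$ is a completely monotone sequence. By Hausdorff's moment theorem, $g_1(t)=\int(1-\theta)^t\,\nu(d\theta)$ for a nonnegative measure $\nu$ on $[0,1]$, of mass $g_1(0)=\rho(U)$. Taking differences gives the formula for $g_j$. For $\rho=\mu$, the last claim follows from $\mathbb E_Um_t=\sum_{s<t}g_1(s)$. □

**Lemma A.1 (Stability).** *For Borel sets $U,U'$, we have $|\mathbb E_Um_t-\mathbb E_{U'}m_t|\le t\,\mu(U\triangle U')$.*

*Proof.* Run both chains on the same queries. Let $I$ and $W$ be the intersection and symmetric difference of their current states. A query $x\in I$ removes $W\cap B(x)$ from $W$ and adds nothing. A query $x\in W$ adds at most $I\cap B(x)$. Other queries change nothing. The expected change in $\mu(W)$ is therefore at most

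$$\int_W\mu(I\cap B(x))\,\mu(dx)-\int_I\mu(W\cap B(x))\,\mu(dx),$$

which is zero by symmetry of $d$. The chains make different insertion decisions only when $x\in W$. Summing over rounds proves the claim. □

**Proof of Lemma 3.2.** Consider the martingale $Z_s=\mathbb E[m_t\mid\mathcal F_s]=m_s+\mathbb E_{U_s}m_{t-s}$ for $a\le s\le t$. For $s<t$, the variable $Y_s=m_s+\mathbb E_{U_s}m_{t-s-1}$ is $\mathcal F_s$-measurable. By Lemma A.1,

$$|Z_{s+1}-Y_s|\le1+t\,Q_s,\qquad Q_s=\mathbf 1\{x_{s+1}\in U_s\}\,\mu(U_s\cap B(x_{s+1})).$$

A point followed by $\kappa$ points of its ball is a linked tuple. Hence $\mathbb EQ_s^\kappa\le g_{\kappa+1}(s)\le(\kappa/s)^\kappa$ by (2), and

$$\|Z_{s+1}-Z_s\|_\kappa\le2\|Z_{s+1}-Y_s\|_\kappa\le4\kappa t/s .$$

The Burkholder and Minkowski inequalities give

$$\|Z_t-Z_a\|_\kappa^2\le C_\kappa\sum_{s\ge a}t^2/s^2\le2C_\kappa t^2/a .$$

Finally, the insertion count changes by at most one per query. Replacing $t-a$ queries by a Poisson number with the same mean therefore changes its expectation by at most $\sqrt{t-a}\le t/\sqrt a$. □

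**Proof of Lemma 4.1.** Conditioning on the set of vertices with label at most $q$ gives

$$F_u^G(q)=\sum_{A\ni u}q^{|A|}(1-q)^{|G|-|A|}\Pr(u\text{ is inserted in }G[A]).$$

This polynomial has degree at most $|G|$, vanishes at zero, and has derivative one there. It therefore has the stated form with real coefficients satisfying $\sum_jj\phi_{u,j}=1$.

To prove nonnegativity, view $G$ as a metric space with $\epsilon=1$. Adjacent vertices are at distance one and other distinct vertices are at distance two. Let every vertex arrive according to an independent rate-one Poisson process. Only its first arrival matters, so $u$ has been inserted by time $s$ with probability $F_u^G(1-e^{-s})$. The derivative of this probability is the probability that $u$ is uncovered at time $s$.

Apply Theorem 3.1 with $\mu$ uniform and $\rho=\delta_u$, and average over the $\mathrm{Poisson}(s|G|)$ number of arrivals. This yields

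$$\sum_jj\phi_{u,j}e^{-js}=\int e^{-s|G|\theta}\,\nu(d\theta)\qquad(s\ge0).$$

Uniqueness of Laplace transforms gives $j\phi_{u,j}=\nu(\{j/|G|\})\ge0$. On $\mathbb D$ we conclude that $|F_u^G|\le2\sum_j\phi_{u,j}\le2$. □

### A.2 Proofs for `GT-Net` and `Fit-Net`

In this subsection, constants may depend on $\sigma$, and $n$ is sufficiently large.

**Lemma A.2 (Two-Constants Bounds).** *Let $h$ be analytic on its domain, with $|h|\le1$ everywhere and $|h|\le\delta$ on $(0,1]$.*

1. *If the domain is $\{\operatorname{Re}z>0\}$, then $|h(\lambda)|\le\delta^{\frac2\pi\arcsin(1/\lambda)}$ for $\lambda\ge1$.*
2. *If the domain is $\mathbb D$ and $\mathcal K\subset\mathbb D$ is compact, then $|h|\le\delta^\alpha$ on $\mathcal K$, for some $\alpha\in(0,1]$ depending only on $\mathcal K$.*

*Proof.* We may assume $\delta\le1$. The map $\omega\mapsto1/\sin\omega$ takes the strip $0<\operatorname{Re}\omega\le\pi/2$ onto the right half-plane, and its right edge onto $(0,1]$. Hadamard's three-lines theorem gives

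$$|h(1/\sin\omega)|\le\delta^{2\operatorname{Re}\omega/\pi}.$$

This proves part 1. The exponent is bounded away from zero when $1/\sin\omega$ ranges over a compact subset of the half-plane. Part 2 follows because $q\mapsto q/(2-q)$ maps $\mathbb D$ conformally onto the half-plane and preserves $(0,1]$. □

Let $P_k$ be the maximum, over vertices $v$ of $G$, of the number of induced paths with $k$ edges starting at $v$. Put $\ell=\lceil\ln n\rceil$ and $k_0=\lfloor\ell/\ln\ell\rfloor$.

**Lemma A.3 (Few Induced Paths).** *For the graph in Lemma 4.3, there is a deterministic $\beta=O(\ln\ell)$ such that, with probability at least $1-n^{-4}$, we have $P_k\le\beta^{k_0+k}$ for all $k\ge1$.*

*Proof.* *Step 1: Neighborhoods of small connected sets.* Let $W$ count the linked $\ell$-tuples of distinct vertices of $G$. The Poisson factorial moment formula and (2) give

$$\mathbb EW=b^\ell g_\ell(a)\le n^\ell(\ell/a)^{\ell-1}\le n(\ell/\sigma)^\ell .$$

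By Markov's inequality and $n\le e^\ell$, we have $W\le(e^5\ell/\sigma)^\ell$ with probability at least $1-n^{-4}$. We work on this event.

Let $A$ be a connected vertex set with $1\le|A|\le k_0$. Suppose its closed neighborhood $N[A]$ has size $(1+u)\ell$ with $u\ge1$. List $A$ in a linked order, and extend the list to length $\ell$ with distinct vertices of $N[A]$. Each new entry has at least $u\ell$ choices. Since $k_0\le\ell/2$ and $\ell^{k_0}\le e^\ell$,

$$W\ge(u\ell)^{\ell-k_0}\ge u^{\ell/2}(\ell/e)^\ell .$$

Hence $u\le e^{12}/\sigma^2$. Every connected set of at most $k_0$ vertices therefore satisfies

$$|N[A]|\le\Lambda:=(1+e^{12}/\sigma^2)\,\ell .$$

*Step 2: Counting paths.* Let $v_0,\dots,v_k$ be an induced path with $k\le k_0$. The vertices that extend $v_0,\dots,v_i$ to an induced path form the set

$$E_i=N(v_i)\setminus N[\{v_0,\dots,v_{i-1}\}].$$

The sets $E_0,\dots,E_{k-1}$ are disjoint subsets of $N[\{v_0,\dots,v_{k-1}\}]$. By the AM–GM inequality, $\prod_i|E_i|\le(\Lambda/k)^k$.

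Grow a random induced path from $v_0$ by choosing each extension uniformly, stopping if none exists. Every induced path with $k$ edges from $v_0$ is reached with probability at least $(k/\Lambda)^k$. Thus $P_k\le(\Lambda/k)^k\le\beta^{k_0}$, where $\beta=\Lambda/k_0$. The second inequality holds because $(\Lambda/k)^k$ increases for $k\le\Lambda/e$.

For general $k$, cut the path into $\lceil k/k_0\rceil$ induced pieces of at most $k_0$ edges. This gives $P_k\le\beta^{k_0\lceil k/k_0\rceil}\le\beta^{k_0+k}$. □

**Proof of Lemma 4.3.** *Step 1: The mean.* Given $\mathcal F_a$, the queries forming $G$ are a Poisson process with intensity $b\mu|_{U_a}$. By Poisson thinning,

$$\mathbb E[R_G(q)\mid\mathcal F_a]=M_{U_a}(bq)\qquad(0<q\le1).$$

Both sides are analytic on $\mathbb D$, since $|R_G|\le2|G|$ there. The identity therefore holds throughout $\mathbb D$.

*Step 2: Real influence.* Let $u,v$ be at graph distance $k\ge1$, and scan $G$ and $G-v$ with the same labels. A vertex other than $v$ that is inserted in exactly one scan has an earlier neighbor that is inserted in exactly one scan. So if the outcome at $u$ differs, there is a path from $v$ to $u$ with increasing labels.

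A shortest such path is induced and has at least $k$ edges. Its first $k$ edges form an induced path from $v$ with increasing labels. A union bound gives

$$|F_u^G(q)-F_u^{G-v}(q)|\le P_k/k!\qquad(0\le q\le1).$$

If $u$ and $v$ are in different components, the difference is zero.

*Step 3: Complex influence.* By Lemma 4.1, the same difference is at most $4$ on $\mathbb D$. Lemma A.2 then bounds it on $\mathcal K$ by $4(P_k/k!)^\alpha\le4P_k/(k!)^\alpha$. At most $P_k$ vertices are at distance $k$ from $v$, because shortest paths are induced. On the event of Lemma A.3 we obtain

$$|R_G(q)-R_{G-v}(q)|\le2+4\beta^{2k_0}\sum_{k\ge1}\frac{\beta^{2k}}{(k!)^\alpha}\le2+4\beta^{2k_0}\exp\big(\alpha(2\beta^2)^{1/\alpha}\big).$$

The last step writes the $k$th term as $2^{-k}(y^k/k!)^\alpha$ with $y=(2\beta^2)^{1/\alpha}$, and uses $y^k/k!\le e^y$. Both $k_0\ln\beta$ and $\beta^{2/\alpha}$ are $o(\ell)$, so this bound is $n^{o(1)}$.

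*Step 4: The variance.* The Poincaré inequality and Mecke equation [13, Theorems 18.7 and 4.1] give

$$\operatorname{Var}f(\Pi)\le\mathbb E\sum_{v\in\Pi}|f(\Pi)-f(\Pi-\delta_v)|^2$$

for any square-integrable function of a Poisson process $\Pi$. Apply this conditionally on $\mathcal F_a$ to the real and imaginary parts of $R_G(q)$, and take expectations.

The event of Lemma A.3 contributes at most $n^{o(1)}\mathbb E|G|\le n^{1+o(1)}$. On its complement, the sum is at most $16|G|^3$. By Cauchy–Schwarz, the complement contributes at most $16(\mathbb EJ^6)^{1/2}n^{-2}=O(n)$. □

**Proof of Theorem 4.2.** The fallback in Line 2 has probability $O(1/n)$ by Chebyshev's inequality, and clipping cannot increase the error. By Lemma 3.2, replacing $m_T$ by $m_a+M_{U_a}(T-a)$ costs $O(T/\sqrt n)$. We may therefore compare Line 6 with this quantity, using the graph of Lemma 4.3.

Note that $\lambda\ge1$. By (1), the function

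$$h(w)=\frac{M_{U_a}(bq(w))}{b\,(q(w)+\lambda)}=\sum_{k\ge0}h_kw^k$$

is bounded by one on $|w|<1$. Since $q(w_*)=\lambda$, we have $M_{U_a}(T-a)=2(T-a)h(w_*)$.

*Step 1: Truncation.* Rearranging the series gives

$$h(w_*)-\sum_{k<K}\big(1-w_*^{2(K-k)}\big)h_kw_*^k=w_*^K\sum_{k\ge0}h_kw_*^{|k-K|}.$$

The last sum is the Poisson integral, at $w_*$, of the boundary function $e^{-iKt}h(e^{it})$. Its modulus is at most one, so the truncation error is at most $w_*^K$.

*Step 2: Estimation.* Let $r=1-\sigma$. The map $q$ sends $|w|=r$ to the circle with diameter $[\sigma^2/(2-\sigma),\,2-\sigma]$, which is a compact subset of $\mathbb D$. Cauchy's formula and Lemma 4.3 give

$$\mathbb E|\hat h_k-h_k|\le Cr^{-k}n^{-1/2+\sigma/2}.$$

Since $K=O(\ln n)$ and $r^{-K}=O(n^{1/2-\sigma})$,

$$\sum_{k<K}w_*^k\,\mathbb E|\hat h_k-h_k|\le CKn^{-1/2+\sigma/2}\big(1+(w_*/r)^K\big)\le C'\big(n^{-1/2+\sigma}+w_*^K\big).$$

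*Step 3: The exponent.* We have

$$w_*\le e^{-2\sigma/\lambda},\qquad-\ln r\le\frac{\sigma}{1-\sigma},\qquad\frac1\lambda\ge(1-2\sigma)\frac nT .$$

Therefore $w_*^K\le n^{-(1-2\sigma)^2(1-\sigma)n/T}\le n^{-(1-5\sigma)n/T}$. □

**Remark A.4 (Running Time).** The fingerprint need not be computed exactly. Let $y_i$ be the expected number of insertions among the first $i$ vertices in a random order of $G$. Then

$$R_G(q)=\sum_i\binom{|G|}{i}q^i(1-q)^{|G|-i}y_i,$$

so each $y_i$ is a known linear function of $\Phi$. Take $\alpha$ from Lemma A.2 for the circle in Step 2, and set $A=\lceil1/\alpha\rceil$. By Hoeffding's inequality, $n^{2A+3}$ random orders estimate all $y_i$ within $n^{-A}$, except with probability $O(ne^{-2n})$.

A linear program then finds $\tilde\Phi\ge0$ with $\sum_jj\tilde\Phi_j=|G|$ that matches these estimates within $n^{-A}$. The resulting polynomial differs from $R_G$ by at most $2n^{-A}$ on $[0,1]$ and by at most $4n$ on $\mathbb D$. By Lemma A.2, it differs by at most $4$ on the circle, which leaves Step 2 intact.

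**Proof of Theorem 5.1.** Write $M=M_{U_a}$ and

$$Y=\max_{t\in\{0,\dots,b\}}|m_{a+t}-m_a-M(t)|.$$

Lemma 3.2 with $\kappa=\lceil1/\sigma\rceil$ gives $\mathbb EY\le Cn^{1/\kappa}\sqrt n\le Cn^{1/2+\sigma}$.

The integrand in (1) at $z=t$ is $(t^2/2)$-Lipschitz in $\theta$. Rounding $\nu_{U_a}$ to the grid thus changes $M$ by at most $1/2$ on $[0,b]$. By optimality of $\hat M$, we have $|\hat M-M|\le2Y+1$ at the integers in $[0,b]$. Both functions have derivatives in $[0,1]$, so $|\hat M-M|\le2Y+2$ on the whole interval.

Set $\lambda=(T-a)/b\ge1$ and

$$h(z)=\frac{\hat M(bz)-M(bz)}{2b(z+\lambda)}.$$

By (1), $|h|\le1$ on the right half-plane. Also $|h|\le(Y+1)/b$ on $(0,1]$. With $\omega=\frac2\pi\arcsin(1/\lambda)\le1$, Lemma A.2 and Jensen's inequality give

$$\mathbb E|\hat M(T-a)-M(T-a)|\le4T\Big(\frac{\mathbb EY+1}{b}\Big)^\omega\le CT\,n^{-(1/2-\sigma)\omega}.$$

To finish, use $1/\lambda\ge(1-2\sigma)n/T$, and apply Lemma 3.2 at time $T$. □

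### A.3 Proofs for the Lower Bounds

**Proof of Theorem 6.1.** The upper bounds follow from Theorems 4.2 and 5.1 by taking $\sigma$ small. Here we use that $\arcsin((1-2\sigma)x)/\arcsin x\to1$ uniformly on $(0,1]$ as $\sigma\to0$.

For the lower bounds, let $\mathcal X$ consist of $T^3$ points at pairwise distance greater than $\epsilon$. We use Le Cam's two-point inequality. If two observation laws have total variation distance at most $1/2$, then for any numbers $v_+,v_-$ and any estimator $\hat v$,

$$\mathbb E_+|\hat v-v_+|+\mathbb E_-|\hat v-v_-|\ge\tfrac12|v_+-v_-|. \tag{3}$$

Constants below may depend on $\eta$.

*Step 1: The sampling bound.* Spread mass $p_\pm=\frac12\pm\frac1{10\sqrt n}$ uniformly over all points but one, and put the remaining mass on that point. The two laws of the log have Kullback–Leibler divergence at most $1/6$, so (3) applies by Pinsker's inequality.

Up to $O(1)$ in expected absolute error, $m_T-m_n$ equals a $\mathrm{Binomial}(T-n,p_\pm)$ variable independent of the log. Jensen's inequality and (3), with $\hat v=\hat m-m_n$ and $v_\pm=(T-n)p_\pm$, give

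$$\mathrm{Err}_{\mathrm{curve}}\ge\mathrm{Err}_{\mathrm{full}}\ge cn^{-1/2}. \tag{4}$$

*Step 2: An analytic perturbation.* Choose $\sigma\in(0,1/10)$ so small that $1+4\sigma\le1+\eta$ and

$$(1+\sigma)\arcsin((1+4\sigma)x)\le(1+\eta)\arcsin x\qquad\Big(0<x\le\frac1{1+\eta}\Big). \tag{5}$$

Letting $x\to0$ shows that also $(1+\sigma)(1+4\sigma)\le1+\eta$. Put $n'=(1+\sigma)n$, $\lambda=T/n'\ge1$ and $\tau=(1+\sigma)\ln n$. Define

$$E(\xi)=e^{-\tau\xi}\quad\text{(full log)},\qquad E(\xi)=\frac{\cosh(\frac\tau\pi\arccos\xi)}{\cosh(\tau/2)}\quad\text{(curve only)}.$$

Both functions are analytic and bounded by one for $\operatorname{Re}\xi>0$. For the second, note that $0\le\operatorname{Re}\arccos\xi\le\pi/2$. The two boundary values of $\arccos$ on $(1,\infty)$ are opposite imaginary numbers, so evenness of $\cosh$ removes the cut. This also shows that

$$|E(\xi)|\le2e^{-\tau/2}\qquad(\xi\ge1). \tag{6}$$

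On the right half-plane, let

$$H(\zeta)=\frac{\zeta^4}{(1+\zeta)^5}\,E\Big(\frac{\sigma+1/\zeta}{\lambda}\Big).$$

The function $\omega\mapsto E((\sigma+\omega)/\lambda)$ is bounded by one for $\operatorname{Re}\omega>-\sigma$. By Cauchy's estimates, its first two derivatives are $O(1)$ for $\operatorname{Re}\omega>0$. Hence $H$, $H'$ and $H''$ are all $O(1/|1+\zeta|)$, uniformly in $n$ and $T$.

By the Paley–Wiener theorem, $H$ is the Laplace transform of a real function $\varphi$ on $(0,\infty)$ with $\|(1+\theta^2)\varphi\|_2=O(1)$. Cauchy–Schwarz gives $\int(1+\theta)|\varphi|\,d\theta\le C_0$ for a constant $C_0$. Also $\int\varphi\,d\theta=H(0+)=0$.

The signed measure $\Delta(d\theta)=\lambda\varphi(\lambda\theta)\,d\theta/(2C_0)$ therefore has total mass zero and satisfies $\int(1+\theta)\,d|\Delta|\le1/2$. Its Laplace transform is $D(z)=H(z/\lambda)/(2C_0)$.

*Step 3: Two priors.* Let $\Delta_\pm$ be the positive and negative parts of $\Delta$, and let $\nu_*(d\theta)=2(1+\theta)^{-3}d\theta$. Set

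$$\nu_\pm=\Delta_\pm+(1-\|\Delta_+\|)\,\nu_* .$$

These are probability measures with means at most two. They dominate $\nu_*/2$ and differ by $\Delta$.

Under prior $\pm$, draw rates $\{\theta_i\}$ from a Poisson process with intensity $n'\nu_\pm(d\theta)/\theta$. Almost surely, $0<\sum_i\theta_i<\infty$. Let type $i$ arrive as a Poisson process of rate $\theta_i$, and place it at an independent uniform point of $\mathcal X$. Given the rates and placements, the successive arrivals are i.i.d., so this defines a prior over $\mu$. With probability at least $1-1/T$, the distinct types among the first $T$ arrivals occupy distinct points.

The number of arrivals by time $s$ has mean $n's$ and variance at most $n's+2n's^2$. So the first $n$ queries arrive by time one with probability $1-O(1/n)$. Likewise, the number of arrivals by time $\lambda$ differs from $T$ by $O(T/\sqrt n)$ in expectation. The number of types seen by time $\lambda$ is Poisson with mean

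$$v_\pm=n'\int\frac{1-e^{-\lambda\theta}}{\theta}\,\nu_\pm(d\theta)\le T.$$

Consequently,

$$\mathbb E_\pm|m_T-v_\pm|=O(T/\sqrt n),\qquad v_+-v_-=\frac{T}{2C_0}\int_0^1H(\zeta)\,d\zeta . \tag{7}$$

*Step 4: Indistinguishability.* Poisson processes with intensities $f_+,f_-$ have Kullback–Leibler divergence at most $\int(f_+-f_-)^2/f_-$.

In the curve-only model, reveal all first-arrival times in $[0,1]$. They form a Poisson process with intensity $n'\int e^{-s\theta}\,\nu_\pm(d\theta)\ge cn'$. For $0<s\le1$, the argument of $E$ in $D(s)$ is $\sigma/\lambda+1/s\ge1$. By (6), the divergence is at most

$$Cn\int_0^1D(s)^2\,ds=O(ne^{-\tau})=o(1).$$

In the full-log model, reveal all arrivals in $[0,1]$, grouped by type. For $k\ge0$, the numbers of types seen exactly $k+1$ times are independent Poisson variables with means

$$\frac{n'}{k+1}\int e^{-\theta}\frac{\theta^k}{k!}\,\nu_\pm(d\theta)\ \ge\ \frac{n'}{(k+1)(k+2)^3}.$$

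The inequality uses $\nu_\pm\ge\nu_*/2$ and Jensen's inequality for a $\mathrm{Gamma}(k+1)$ variable. Given these counts, the arrival times and placements have the same law under both priors.

Write $D(1-y)=\sum_ke_ky^k$, so that $e_k=\int e^{-\theta}\theta^k/k!\,d\Delta$. By Parseval's identity, the divergence is at most

$$8n'\sum_k(k+1)^2e_k^2\le8n'\sup_{\mathbb D}\big(|D|+|D'|\big)^2=O(n\tau^2e^{-\tau})=o(1).$$

Here we used that $\operatorname{Re}(1/z)>1/2$ on $\mathbb D$, so that $|E|\le e^{-\tau/2}$ and $|E'|\le\tau e^{-\tau/2}$ at the relevant arguments.

In both models, the revealed data determine the forecaster's observation except with probability $O(1/n)$. Hence (3) applies for large $n$.

*Step 5: Separation.* For $\zeta\in[1/(1+\sigma),1]$, the argument of $E$ in $H(\zeta)$ is at most $(1+4\sigma)n/T\le1$.

In the full-log model, $E$ is positive on the positive real axis. Restricting the integral to this interval gives

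$$\int_0^1H\ge c\,n^{-(1+\eta)n/T}.$$

In the curve-only model, $E(\xi)\ge\frac12e^{-(\tau/\pi)\arcsin\xi}$ for $0<\xi\le1$. Using (5) on the same interval, and (6) wherever $E$ is negative, gives

$$\int_0^1H\ge c\,n^{-(1+\eta)\gamma_{\mathrm{curve}}}-2n^{-1/2}.$$

By (3) and (7),

$$\mathrm{Err}_{\mathrm{full}}\ge c\,n^{-(1+\eta)n/T}-Cn^{-1/2},\qquad\mathrm{Err}_{\mathrm{curve}}\ge c\,n^{-(1+\eta)\gamma_{\mathrm{curve}}}-Cn^{-1/2}.$$

Adding a constant multiple of (4) removes the negative terms. When $n/T\ge1/2$, inequality (4) alone gives the full-log bound. □

**Proof of Corollary 6.2.** By Theorem 6.1, the error tends to zero exactly when $\gamma_\bullet\ln n\to\infty$. This is equivalent to $T=o(n\ln n)$.

For the horizon, fix $\eta$ and $\delta<c_\eta$, and let $n$ be large. The error is at most $\delta$ if $\gamma_\bullet\ln n\ge\ln(C_\eta/\delta)/(1-\eta)$. It exceeds $\delta$ if $\gamma_\bullet\ln n<\ln(c_\eta/\delta)/(1+\eta)$. At both thresholds $n/T\to0$, so $\gamma_{\mathrm{full}}=n/T$ and $\gamma_{\mathrm{curve}}\sim n/(\pi T)$. Letting $n\to\infty$, then $\delta\to0$, and finally $\eta\to0$ gives the two constants. □
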